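# Optimal Rate and Optimal Gain with Unknown Sector Bounds: A Parameter-Free Gain-Scheduling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the minimization of possibly non-convex functions whose gradient lies in a sector with unknown bounds $m$ and $L$. It is shown that, to leading order, knowing these bounds saves no gradient evaluations. A bank of subcontrollers is gain-scheduled so that every subcontroller progresses at its own optimal rate, although all of them share one gradient per iteration. The resulting method has no tuning parameters and uses only gradient directions. For $L/m\ge14$, it reaches relative accuracy $\epsilon$ with $1+o(1)$ times the number of gradients needed by the best method that knows $m$ and $L$. Here $o(1)$ vanishes as $\epsilon\to0$, uniformly in $L/m$ and in the dimension. Finally, a supervised version is shown to be passive for every positive feedthrough term. This single controller is input-output stable for all sectors, has the smallest possible $\ell_2$ gain, and retains the optimal asymptotic rate.

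## I. Introduction

A first-order optimization method can be viewed as a controller in feedback with the gradient of the objective [1], [2]. In [3], this viewpoint is combined with passivity for functions whose gradient lies in a sector with bounds $m$ and $L$. Gradient descent (GD) with step size $\alpha$ becomes passive once a feedthrough term $D\ge\alpha/2$ is added, which gives input-output stability for $\alpha<2/L$. A gain-scheduled variant is also proposed in [3], with a scheduling signal limited by $\sqrt{2/L}$. The analysis is extended to momentum methods and to $m=0$ in [4]. All of these guarantees require $L$ to be known.

When both bounds are known, GD attains the rate $(L-m)/(L+m)$, and by [5] no deterministic first-order method is faster. However, the sector is centered at the unknown minimizer, and it does not limit how quickly the gradient varies. Line searches and local curvature estimates [6] therefore do not measure $L$.

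Existing ways of removing parameters lose more than lower-order terms or need additional structure. The normalized gradient method of [7] needs both a condition number and a bound on the initial distance. The restart schemes of [8], [9] use convexity and function values, and lose logarithmic factors. In [10], an unknown initial distance costs a doubly logarithmic factor on convex problems, and in [11] a multiplicative loss is shown to be unavoidable for stochastic gradients. Optimal orders under unknown growth and smoothness are obtained in [12], again for convex functions.

This paper shows that no multiplicative loss is needed on the class studied in [3]. The contributions are:

1. A scheduling rule under which any family of differently tuned methods shares one sequence of gradients, each member keeping its exact rate (Theorem 2).
2. A parameter-free method that matches the known-parameter lower bound, including its leading constant, without convexity, smoothness, or function values (Theorem 3).
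3. A parameter-free controller that is input-output stable for every sector, with optimal gain and optimal asymptotic rate (Theorem 4).

Several ingredients are borrowed. Scheduling the inputs and outputs of parallel subcontrollers comes from [13]. Choosing one point at which the first-order losses of many learners cancel is the idea behind approachability [14] and MetaGrad [15], and the linear weight update is that of [16]. Shrinking balls are used in [7], [17]. The main new ingredient is Lemma 2, which controls the exact contraction of a ball by a gradient measured at an arbitrary point.

Section II gives the preliminaries. The method and its complexity are presented in Section III. Section IV discusses the result and establishes input-output stability, and Section V closes the paper.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, the identity matrix is $\mathbf 1$, and $\mathcal B(\mathbf z,R)$ is the closed ball with center $\mathbf z$ and radius $R$. For sequences, $\langle\mathbf a,\mathbf c\rangle_T=\sum_{k<T}\langle\mathbf a^k,\mathbf c^k\rangle$ and $\|\mathbf a\|_{2T}^2=\langle\mathbf a,\mathbf a\rangle_T$. A sequence is in $\ell_2$ if $\|\mathbf a\|_{2T}$ is bounded in $T$. For $\theta\in(0,1/2]$, let
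$$
\rho(\theta)=\sqrt{1-\theta^2},\qquad \lambda(\theta)=-\ln\rho(\theta)\in[\theta^2/2,\ \theta^2].
$$

### B. Function Class

As in [3], $\mathcal S_{m,L}$ with $0<m\le L$ consists of the continuously differentiable functions $f:\mathbb R^n\to\mathbb R$ with a unique minimizer $\mathbf x^*$ such that, for all $\mathbf x$,
$$
\langle\nabla f(\mathbf x),\mathbf x-\mathbf x^*\rangle\ge\frac{mL}{m+L}\|\mathbf x-\mathbf x^*\|^2+\frac1{m+L}\|\nabla f(\mathbf x)\|^2. \tag{1}
$$

**Lemma 1.** *Let $f\in\mathcal S_{m,L}$, $\mathbf e=\mathbf x-\mathbf x^*$, and $\mathbf g=\nabla f(\mathbf x)$. Then*
$$
m\|\mathbf e\|\le\|\mathbf g\|\le L\|\mathbf e\|,\qquad \langle\mathbf g,\mathbf e\rangle\ge\max\{m\|\mathbf e\|^2,\ \|\mathbf g\|^2/L\}. \tag{2}
$$
*Let $\mathbf u=\mathbf g/\|\mathbf g\|$, or any unit vector if $\mathbf g=\mathbf 0$. Then*
$$
\langle\mathbf u,\mathbf x-\mathbf x^*\rangle\ge\theta\|\mathbf x-\mathbf x^*\|, \tag{3}
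$$
*where*
$$
\theta=\min\Big\{\frac12,\ \frac{2\sqrt{mL}}{m+L}\Big\}. \tag{4}
$$

*Proof.* By the Cauchy–Schwarz inequality, (1) implies $(\|\mathbf g\|-m\|\mathbf e\|)(\|\mathbf g\|-L\|\mathbf e\|)\le0$. This gives the first part of (2), and substituting it into (1) gives the second. Applying the inequality of arithmetic and geometric means to (1) gives (3). ∎

For $L/m\ge14$, the value (4) satisfies $\rho(\theta)=(L-m)/(L+m)$.

**Remark 1.** The bound $L$ is not a smoothness constant. On $\mathbb R^2$, let $f=\nu^2/2$ with $\nu(\mathbf x)=\|\mathbf x\|+\sqrt{\eta^2x_1^2+x_2^2}$ and $0<\eta\le1$. Then $\langle\nabla f,\mathbf x\rangle=\nu^2$, $\|\mathbf x\|\le\nu$, and $\|\nabla f\|\le2\nu$. Hence (1) holds with $m,L=4\mp2\sqrt3$, while the curvature at $(1,0)$ exceeds $1/\eta$.

### C. Optimization Problem

A method starts at $\mathbf x^0$, evaluates the gradient at query points $\mathbf x^0,\dots,\mathbf x^{k-1}$, and returns an estimate $\hat{\mathbf x}^k$ of $\mathbf x^*$. Let $e_0=\|\mathbf x^0-\mathbf x^*\|$. The following lower bound is used only as a benchmark.

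**Theorem 1** (Lower bound [5]). *Let $0<\mu\le M$ and $k\ge0$, and let $n$ be sufficiently large. For every deterministic first-order method, there is an $f$ satisfying $\langle\nabla f(\mathbf x),\mathbf x-\mathbf x^*\rangle\ge\mu\|\mathbf x-\mathbf x^*\|^2$ and $\|\nabla f(\mathbf x)\|\le M\|\mathbf x-\mathbf x^*\|$ for all $\mathbf x$, on which $\|\hat{\mathbf x}^k-\mathbf x^*\|^2\ge(1-\mu^2/M^2)^ke_0^2$.*

For $M=\sqrt{mL}$ and $\mu=2mL/(m+L)$, these functions satisfy (1). Thus, even when $m$ and $L$ are known, guaranteeing $\|\hat{\mathbf x}^k-\mathbf x^*\|\le\epsilon e_0$ requires at least
$$
N^*(\epsilon)=\ln\frac1\epsilon\Big/\ln\frac{L+m}{L-m} \tag{5}
$$
gradients. GD with $\alpha=2/(m+L)$ attains this number, up to rounding.

### D. Control Interpretation and Passivity

In the feedback loop of [3], the controller has input $-\mathbf g^k$ and output $\mathbf x^k-\mathbf x^*$, where
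$$
\mathbf g^k=\nabla f(\mathbf x^k+\mathbf r_2^k)-\mathbf r_1^k \tag{6}
$$
and $\mathbf r_1,\mathbf r_2$ are disturbances. The controller is *passive with feedthrough $D$* if there is a constant $c$ such that, for all input sequences and all $T$,
$$
\langle\mathbf g,\mathbf x-\mathbf x^*\rangle_T\le D\|\mathbf g\|_{2T}^2+c. \tag{7}
$$
GD satisfies (7) if and only if $D\ge\alpha/2$ [3, Lemma 2]. The disturbances are zero until Section IV-B.

## III. Main Contribution

Let $\mathbf u^j$ be the gradient direction measured at $\mathbf x^j$. The minimizers that are consistent with (3) after $k$ queries form the set
$$
\mathcal K_\theta^k=\{\mathbf y:\ \langle\mathbf u^j,\mathbf x^j-\mathbf y\rangle\ge\theta\|\mathbf x^j-\mathbf y\|\ \text{ for all }j<k\}.
$$
This set is convex, and it shrinks as $k$ or $\theta$ increases. The aim is to make it small for all $\theta$ at once.

A *subcontroller* with parameter $\theta\in(0,1/2]$ holds a center $\mathbf z$, a radius $R>0$, and a weight $w>0$. Given a query point $\mathbf x$ and a unit vector $\mathbf u$, define
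$$
\mathbf d=\frac{\mathbf x-\mathbf z}{\max\{R,\|\mathbf x-\mathbf z\|\}},\qquad \sigma=\sqrt{1-\theta^2\|\mathbf d\|^2},\qquad b=-\frac{\langle\mathbf u,\mathbf d\rangle}{\sigma}. \tag{8}
$$
The scheduling signal $b$ satisfies $|b|\le2/\sqrt3$. With
$$
A=1+2\theta b+2\theta^2b^2,\qquad t=\frac{\max\{\theta+b,0\}}{A},\qquad \mathbf v=\sigma\mathbf u-\theta(1+\theta b)\mathbf d,
$$
the subcontroller is updated by
$$
\mathbf z^+=\mathbf z-tR\mathbf v,\qquad R^+=\rho(\theta)\Big(1-\frac b3\Big)^{3\theta}R,\qquad w^+=\Big(1-\frac b3\Big)w. \tag{9}
$$
For $\mathbf x=\mathbf z$, this is the method of [7], namely $\mathbf z^+=\mathbf z-\theta R\mathbf u$ and $R^+=\rho(\theta)R$. The next lemma shows that (9) is valid wherever the gradient is measured.

**Lemma 2.** *If $\mathbf y\in\mathcal B(\mathbf z,R)$ and $\langle\mathbf u,\mathbf x-\mathbf y\rangle\ge\theta\|\mathbf x-\mathbf y\|$, then $\mathbf y\in\mathcal B(\mathbf z^+,R^+)$.*

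*Proof.* By translation and scaling, let $\mathbf z=\mathbf 0$ and $R=1$. Write $\rho=\rho(\theta)$, and suppose first that $b\ge-\theta$.

Define $\mathbf M=\sigma\mathbf 1+\theta(\mathbf u\mathbf d^{\mathsf T}-\mathbf d\mathbf u^{\mathsf T})$. Its second term is skew-symmetric with norm at most $\theta\|\mathbf d\|$. Hence $\|\mathbf M\|\le1$, and $\langle\mathbf a,\mathbf M\mathbf a\rangle=\sigma\|\mathbf a\|^2$ for all $\mathbf a$. Using $\langle\mathbf u,\mathbf d\rangle=-\sigma b$ and $\theta^2\|\mathbf d\|^2=1-\sigma^2$, direct expansion gives
$$
\mathbf u-\theta\mathbf M\mathbf d=\sigma\mathbf v,\qquad \|\mathbf v\|^2=(1+\theta b)^2+\sigma^2\theta^2b^2\le A. \tag{10}
$$

It is claimed that
$$
\langle\mathbf v,\mathbf y\rangle\le-\theta\|\mathbf y\|^2-b. \tag{11}
$$
If $\|\mathbf x\|\le1$, then $\mathbf x=\mathbf d$. Since $\|\mathbf M^{\mathsf T}\mathbf y\|\le1$, the hypothesis gives
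$$
-\sigma b-\langle\mathbf u,\mathbf y\rangle\ge\theta\langle\mathbf y-\mathbf d,\mathbf M^{\mathsf T}\mathbf y\rangle=\theta\sigma\|\mathbf y\|^2-\theta\langle\mathbf M\mathbf d,\mathbf y\rangle,
$$
which is (11), by (10). Otherwise, $\mathbf x=\tau\mathbf d$ with $\tau>1$ and $\|\mathbf d\|=1$. Since $\|\mathbf M\mathbf d\|\le1$,
$$
-\tau\sigma b-\langle\mathbf u,\mathbf y\rangle\ge\theta\langle\tau\mathbf d-\mathbf y,\mathbf M\mathbf d\rangle=\tau\theta\sigma-\theta\langle\mathbf M\mathbf d,\mathbf y\rangle.
$$
Thus $\langle\mathbf v,\mathbf y\rangle\le-\tau(\theta+b)\le-\theta-b$, which also implies (11).

Next, $2t\theta\le1$, because $2\theta(\theta+b)\le1+2\theta b\le A$. From (10), (11), and $\|\mathbf y\|\le1$, it follows that
$$
\begin{aligned}
\|\mathbf y+t\mathbf v\|^2&\le(1-2t\theta)\|\mathbf y\|^2-2tb+t^2A\\
&\le1-\frac{(\theta+b)^2}{A}=\frac{\rho^2-(1-2\theta^2)b^2}{A}=:q(b).
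\end{aligned}
$$

It remains to compare $q(b)$ with $(R^+)^2$. Since $(1-2\theta^2)/\rho^2\ge2/3$, the numerator of $q(b)$ is at most $\rho^2\exp(-2b^2/3)$. For $b\le0$, $A\ge\exp(2\theta b)$, and for $b\ge0$, $A\ge(1+\theta b)^2\ge\exp(2\theta b-\theta^2b^2)$. Therefore,
$$
q(b)\le\rho^2\exp\Big(-2\theta b-\frac5{12}b^2\Big).
$$
On the other hand, $\ln(1-s)\ge-s-s^2$ for $s\le1/2$, so
$$
(R^+)^2=\rho^2\Big(1-\frac b3\Big)^{6\theta}\ge\rho^2\exp\Big(-2\theta b-\frac13b^2\Big)\ge q(b). \tag{12}
$$
This proves the lemma for $b\ge-\theta$.

Finally, $q(-\theta)=1$ and $R^+$ is decreasing in $b$. For $b<-\theta$, (12) therefore gives $R^+\ge1$, while $\mathbf z^+=\mathbf z$. ∎

By (9), a subcontroller gains weight exactly when it contracts more slowly than its nominal rate. The change in weight is linear in $\mathbf u$, so the changes of many subcontrollers can be made to cancel before $\mathbf u$ is known.

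**Lemma 3.** *For any finite nonempty set of subcontrollers, indexed by $h$, there is a point $\mathbf x$ such that*
$$
\sum_hw_h\frac{\mathbf d_h}{\sigma_h}=\mathbf 0. \tag{13}
$$
*Any such point is a convex combination of the centers $\mathbf z_h$, and gives $\sum_hw_h^+=\sum_hw_h$ for every unit vector $\mathbf u$.*

*Proof.* Let
$$
\Psi_h(s)=\int_0^s\frac{\min\{\tau,1\}}{\sqrt{1-\theta_h^2\min\{\tau,1\}^2}}\,d\tau.
$$
The function $\mathbf x\mapsto\sum_hw_hR_h\Psi_h(\|\mathbf x-\mathbf z_h\|/R_h)$ is convex, continuously differentiable, and coercive. Its gradient is the left side of (13), so any minimizer solves (13). Rearranging (13) gives $\mathbf x=\sum_hs_h\mathbf z_h/\sum_hs_h$, with positive output gains
$$
s_h=\frac{w_h}{\sigma_h\max\{R_h,\|\mathbf x-\mathbf z_h\|\}}.
$$
Taking the inner product of (13) with $\mathbf u$ gives $\sum_hw_hb_h=0$, which proves the last claim. ∎

A *bank* is a family of subcontrollers with parameters $\theta_h$, initial radii $\bar R_h$, initial weights $\bar w_h$, and start times $k_h$, where $\sum_h\bar w_h\le1$. Subcontroller $h$ is active from time $k_h$ onward and starts with center $\mathbf x^0$. The active set is required to be finite and nonempty at every time. Iteration $k$ consists of three steps:

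1. Solve (13) over the active subcontrollers to obtain $\mathbf x^k$.
2. Measure the gradient direction $\mathbf u^k$ at $\mathbf x^k$.
3. Update each active subcontroller by (9), and project its center onto $\mathcal B(\mathbf x^0,\bar R_h)$.

**Theorem 2.** *For every bank, every sequence of unit vectors $\mathbf u^k$, every $h$, and every $k\ge k_h$,*
$$
\mathcal K_{\theta_h}^k\cap\mathcal B(\mathbf x^0,\bar R_h)\subseteq\mathcal B(\mathbf z_h^k,R_h^k),\qquad R_h^k\le\bar w_h^{-3\theta_h}\rho(\theta_h)^{k-k_h}\bar R_h.
$$

*Proof.* The inclusion holds at time $k_h$. It is preserved by Lemma 2, and because the projection does not increase the distance to any point of $\mathcal B(\mathbf x^0,\bar R_h)$. From (9),
$$
R_h^k=(w_h^k/\bar w_h)^{3\theta_h}\rho(\theta_h)^{k-k_h}\bar R_h.
$$
The weights are positive and, by Lemma 3, their sum never exceeds one. Hence $w_h^k\le1$. ∎

A parameter-free method is obtained from the following *universal bank*. For each integer $\ell\ge1$, its level $\ell$ contains one subcontroller for each pair of integers $(i,j)$ with $0\le i\le\ell^2$ and $|j|\le\ell$, defined by
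$$
\lambda(\theta_h)=e^{-i/\ell}\lambda(1/2),\qquad \bar R_h=2^j,\qquad \bar w_h=\frac1{10\ell^5},\qquad k_h=\ell-1. \tag{14}
$$
Level $\ell$ has at most $6\ell^3$ members, so the initial weights sum to at most $\pi^2/10<1$.

The sets $\mathcal K_{\theta_h}^k$ of the active subcontrollers are nested. The estimate $\hat{\mathbf x}^k$ is any point of the smallest nonempty one, or $\mathbf x^0$ if all are empty. As in unfalsified control [18], this selects the strongest hypothesis that the data have not refuted.

**Theorem 3.** *Run the universal bank. Suppose that (3) holds at every query point, for some $\mathbf x^*\ne\mathbf x^0$ and $\theta\in(0,1/2]$. Let $\rho=\rho(\theta)$, $\lambda=\lambda(\theta)$, and $\Lambda=|\log_2e_0|$.*

*i) Let $\ell\ge\max\{\ln(1/\lambda),\Lambda+2\}$ be an integer, and let*
$$
\epsilon_k=8\,(10\ell^5)^{3\theta}\rho^{\,k-\ell-k/\ell}. \tag{15}
$$
*If $\epsilon_k<1$, then $\|\hat{\mathbf x}^k-\mathbf x^*\|\le\epsilon_ke_0$.*

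*ii) There is an absolute constant $C$ such that, for $\epsilon\in(0,1)$ and $N=\ln(8/\epsilon)/\lambda$, the bound $\|\hat{\mathbf x}^k-\mathbf x^*\|\le\epsilon e_0$ holds for every*
$$
k\ge N+C\big(\sqrt N\ln N+\Lambda\big). \tag{16}
$$

*In particular, for every $f\in\mathcal S_{m,L}$ with $L/m\ge14$, part ii) holds with $N=N^*(\epsilon/8)$.*

*Proof.* For *i)*, the assumption on $\ell$ ensures that level $\ell$ contains a subcontroller $h$ with
$$
(1-1/\ell)\lambda\le\lambda(\theta_h)\le\lambda,\qquad 2e_0\le\bar R_h\le4e_0.
$$
Since $\theta_h\le\theta$, the set $\mathcal K=\mathcal K_{\theta_h}^k$ contains $\mathbf x^*$. The condition $\epsilon_k<1$ implies $k>\ell$, so $h$ is active. By nesting, $\mathcal K$ also contains $\hat{\mathbf x}^k$.

Theorem 2 gives $2R_h^k\le\epsilon_ke_0$, and $\mathcal B(\mathbf x^*,e_0)\subseteq\mathcal B(\mathbf x^0,\bar R_h)$. Hence every point of $\mathcal K$ within distance $e_0$ of $\mathbf x^*$ is within distance $\epsilon_ke_0<e_0$ of it. If $\mathcal K$ contained a point farther than $e_0$, then by convexity it would contain one at distance exactly $e_0$, which is impossible. Therefore $\mathcal K\subseteq\mathcal B(\mathbf x^*,\epsilon_ke_0)$.

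For *ii)*, take $\ell=\lceil\sqrt N+\Lambda\rceil+2$. This is admissible because $\sqrt N\ge\ln N\ge\ln(1/\lambda)$. Moreover, $3\theta/\lambda\le6/\theta\le6\sqrt N$. Thus $\epsilon_k\le\epsilon$ whenever
$$
k(1-1/\ell)\ge N+\ell+6\sqrt N\ln(10\ell^5).
$$
Since $(1-1/\ell)^{-1}\le1+2/\ell\le2$ and $N\le\ell^2$, it suffices that
$$
k\ge N+4\ell+12\sqrt N\ln(10\ell^5).
$$
This gives (16), because $\sqrt N\ln(N+\Lambda)\le\sqrt N\ln N+\Lambda$. The last statement follows from Lemma 1. ∎

## IV. Discussion and Extensions

### A. Interpretation of the Complexity Bound

For fixed $e_0$, the ratio of the upper bound (16) to the lower bound (5) tends to one as $\epsilon\to0$. This holds uniformly in $n$, $m$, and $L$, subject to $L/m\ge14$. For fixed $\epsilon$, (16) is $O(L/m+\Lambda)$, so a wrong length scale causes only an additive delay.

The saving comes from Theorem 2. Serving $H$ tuned methods in turn slows each by a factor of $H$. Scheduling them by (13), with equal initial weights, delays each by at most $6\theta_h^{-1}\ln H$ queries, whereas its time constant is about $2\theta_h^{-2}$.

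Only condition (3) is used. The method is therefore unaffected when the gradient is multiplied by unknown, time-varying, positive gains. It also applies to subgradients of a $G$-Lipschitz convex function with $f(\mathbf x)-f(\mathbf x^*)\ge\mu\|\mathbf x-\mathbf x^*\|$, for which $\theta=\min\{1/2,\mu/G\}$. For $\mu/G\le1/2$, the rate of [7] is thus obtained without $\mu$, $G$, $e_0$, or any function value.

For $L/m<14$, the guaranteed rate is no worse than that for $L/m=14$. Some threshold is unavoidable for methods that use only directions. When $n=1$, each query returns one bit, so no rate below $1/2$ can be guaranteed.

Theorem 3 counts gradient evaluations, not arithmetic operations. Iteration $k$ involves $O(k^4)$ subcontrollers and the convex problem of Lemma 3, and the estimate requires solving second-order cone feasibility problems.

### B. Extension to Input-Output Stability

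Theorem 3 controls the estimates but not the query points, and it excludes additive disturbances. Both are handled by a supervisor that limits the energy the bank may inject, in the spirit of [19]. Without loss of generality, let $\mathbf x^0=\mathbf 0$.

The *reference point* $\boldsymbol\xi^k$ is the minimizer of
$$
F_k(\mathbf y)=\sum_{j<k}\langle\mathbf g^j,\mathbf y\rangle+\frac{\sqrt{E_k}}2\|\mathbf y\|^2+\frac14\|\mathbf y\|^4,\qquad E_k=1+\sum_{j<k}\|\mathbf g^j\|^2.
$$
This is adaptive dual averaging [20], with a superquadratic penalty of the kind that appears in [21]. It is driven by all measured gradients, wherever they are measured.

A *round of order $j$* from a point $\mathbf a$ runs level $j$ of (14) alone for $j^2$ queries, with initial point $\mathbf a$ and no start delay, and returns the estimate. Its first query is $\mathbf a$, and its radii are multiplied by the norm of the gradient measured there. If that norm is zero, the round stays at $\mathbf a$. *Trial $i$* consists of rounds of order $i,i+1,\dots$, each starting from the estimate returned by the previous one.

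The *supervised controller* performs the following for $i=1,2,\dots$:

1. Output $\mathbf x^k=\boldsymbol\xi^k$ until a gradient with $\|\mathbf g^k\|\le8^{-i}$ is measured.
2. Start trial $i$ from that point. Follow its queries as long as the proposed query is within $2^{-i}$ of $\boldsymbol\xi^k$ and the norms of the gradients measured so far in the trial sum to at most one. When either condition fails, discard the proposal and continue with $i+1$.

This controller is strictly causal and has no parameters.

**Lemma 4.** *The supervised controller satisfies (7) for every $D>0$, with $c$ depending only on $D$ and $e_0$.*

*Proof.* The Bregman divergence of $\|\cdot\|^4/4$ between points at distance $s$ is at least $s^4/16$. Therefore,
$$
F_k(\mathbf y)\ge F_k(\boldsymbol\xi^k)+\frac{\sqrt{E_k}}2\|\mathbf y-\boldsymbol\xi^k\|^2+\frac1{16}\|\mathbf y-\boldsymbol\xi^k\|^4.
$$
Since $F_{k+1}\ge F_k+\langle\mathbf g^k,\cdot\rangle$, it follows that
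$$
\min F_{k+1}\ge\min F_k+\langle\mathbf g^k,\boldsymbol\xi^k\rangle-\omega_k,\qquad \omega_k=\min\Big\{\frac{\|\mathbf g^k\|^2}{2\sqrt{E_k}},\ \frac65\|\mathbf g^k\|^{4/3}\Big\}.
$$
Using the first term when $\|\mathbf g^k\|^2\le E_k$, and the second otherwise, gives $\omega_k\le2\|\mathbf g^k\|^2E_{k+1}^{-1/3}$. Hence $\sum_{k<T}\omega_k\le3E_T^{2/3}$. Summing over $k$, with $\min F_0=0$ and $\min F_T\le F_T(\mathbf x^*)$, yields
$$
\langle\mathbf g,\boldsymbol\xi-\mathbf x^*\rangle_T\le\tfrac12e_0^2\sqrt{E_T}+\tfrac14e_0^4+3E_T^{2/3}.
$$

Outside the trials, $\mathbf x^k=\boldsymbol\xi^k$. During trial $i$, $\|\mathbf x^k-\boldsymbol\xi^k\|\le2^{-i}$, and the gradient norms before time $T$, except the last one, sum to at most one. Consequently,
$$
\langle\mathbf g,\mathbf x-\boldsymbol\xi\rangle_T\le\sum_{i\ge1}2^{-i}(1+\|\mathbf g\|_{2T})\le2\sqrt{E_T}.
$$
The sum of these two bounds grows sublinearly in $E_T=1+\|\mathbf g\|_{2T}^2$, which proves (7). ∎

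**Theorem 4.** *Consider the supervised controller in the loop (6), with any $f\in\mathcal S_{m,L}$ and any $0<m\le L$. Let $\mathbf e^k=\mathbf x^k-\mathbf x^*$.*

*i) If $\mathbf r_1,\mathbf r_2\in\ell_2$, then $\mathbf e,\mathbf g\in\ell_2$.*

*ii) Let $\mathbf r_2=\mathbf 0$. For every $\gamma>1/m$, there is a $\beta$, depending only on $\gamma$, $m$, $L$, and $e_0$, such that*
$$
\|\mathbf e\|_{2T}\le\gamma\|\mathbf r_1\|_{2T}+\beta
$$
*for all $\mathbf r_1$ and $T$. No controller achieves this on $\mathcal S_{m,L}$ for any $\gamma<1/m$, even if it knows $m$ and $L$.*

*iii) If $\mathbf r_1=\mathbf r_2=\mathbf 0$, then $\limsup_k\|\mathbf e^k\|^{1/k}\le\rho(\theta)$, with $\theta$ given by (4). For $L/m\ge14$, this rate is $(L-m)/(L+m)$.*

*Proof.* Let $\mathbf p^k=\nabla f(\mathbf x^k+\mathbf r_2^k)$, so that $\mathbf g=\mathbf p-\mathbf r_1$. By Lemma 4, for every $D>0$,
$$
\langle\mathbf p,\mathbf e+\mathbf r_2\rangle_T\le2D\|\mathbf p\|_{2T}^2+2D\|\mathbf r_1\|_{2T}^2+\|\mathbf r_1\|_{2T}\|\mathbf e\|_{2T}+\|\mathbf r_2\|_{2T}\|\mathbf p\|_{2T}+c. \tag{17}
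$$
By (1), the left side is at least $(mL\|\mathbf e+\mathbf r_2\|_{2T}^2+\|\mathbf p\|_{2T}^2)/(m+L)$. Choosing $2D<1/(m+L)$ bounds $\|\mathbf e\|_{2T}$ and $\|\mathbf p\|_{2T}$ uniformly in $T$, which proves *i)*.

For *ii)*, let $2DL<1$ and $m'=(1-2DL)m$. From (2) and (17),
$$
m'\|\mathbf e\|_{2T}^2\le\|\mathbf r_1\|_{2T}\|\mathbf e\|_{2T}+2D\|\mathbf r_1\|_{2T}^2+c,
$$
and therefore
$$
\|\mathbf e\|_{2T}\le\Big(\frac1{m'}+\sqrt{\frac{2D}{m'}}\Big)\|\mathbf r_1\|_{2T}+\sqrt{\frac c{m'}}.
$$
The coefficient tends to $1/m$ as $D\to0$.

Conversely, take $f_\pm(\mathbf x)=\frac m2\|\mathbf x\mp\mathbf a\|^2$ with $\mathbf a\ne\mathbf 0$, and $\mathbf r_1^k=\mp m\mathbf a$. Both choices give $\mathbf g^k=m\mathbf x^k$, and hence the same trajectory. For each $T$, one of them has $\|\mathbf e\|_{2T}\ge\sqrt T\|\mathbf a\|=\|\mathbf r_1\|_{2T}/m$. Letting $T\to\infty$ rules out $\gamma<1/m$.

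For *iii)*, let $a_j$ be the distance to $\mathbf x^*$ at the start of a round of order $j$. By (2), the ratio of $a_j$ to the round's unit of length lies in $[1/L,1/m]$, unless $a_j=0$, in which case the round stays at $\mathbf x^*$. The proof of Theorem 3-*i)* uses only one level, and starting that level earlier can only improve the bound. It therefore applies with $\ell=j$ and $k=j^2$. With $\rho=\rho(\theta)$, there is a $j_0$, depending only on $m$ and $L$, such that
$$
a_{j+1}\le8(10j^5)^{3\theta}\rho^{\,j^2-2j}a_j\le a_j/4,\qquad j\ge j_0. \tag{18}
$$
By Lemma 3 and the projection step, every query of the round lies within $(1+2^jL)a_j$ of $\mathbf x^*$.

Suppose that trial $i\ge j_0$ is triggered at time $k_0$ from $\mathbf a=\boldsymbol\xi^{k_0}$. Then $a_i\le8^{-i}/m$. The distances to $\mathbf x^*$ of all the queries it can propose sum to at most
$$
\frac{8^{-i}}m\sum_{j\ge i}j^2(1+2^jL)4^{i-j}=O(i^24^{-i}).
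$$
By (2), the sum of their gradient norms is also $O(i^24^{-i})$. Since $F_k$ is $1$-strongly convex and $\nabla F_{k_0}(\mathbf a)=\mathbf 0$, throughout the trial
$$
\|\boldsymbol\xi^k-\mathbf a\|\le\|\nabla F_k(\mathbf a)\|\le(1+\|\mathbf a\|)\sum_{k_0\le s<k}\|\mathbf g^s\|=O(i^24^{-i}).
$$
The implied constants depend only on $m$, $L$, and $e_0$. As $i^24^{-i}=o(2^{-i})$, a trial with sufficiently large $i$ is never stopped.

By *i)*, $\mathbf g^k\to\mathbf 0$, so step 1 of the supervisor always ends. Hence some trial runs forever. Its round of order $j$ takes place at times $k=j^3/3+O(j^2)$. By (18), the queries of that round satisfy $\|\mathbf e^k\|\le\rho^{\,j^3/3-O(j^2)}$, which proves *iii)*. ∎

The rate in Theorem 4 is asymptotic. The finite-time bound (16) is proved only for the unsupervised bank.

## V. Closing Remarks

This paper has considered optimization with a sector-bounded gradient when the sector is unknown. Scheduling a bank of subcontrollers so that their total weight is conserved lets each one contract at its own optimal rate from shared gradients. For $L/m\ge14$, this yields a parameter-free method that matches the known-parameter lower bound to leading order. A supervised version is passive for every positive feedthrough term, which removes the restriction that the controller be tuned to $L$. It is input-output stable for every sector, with optimal gain and the same asymptotic rate. Whether one controller can have both the optimal gain and the finite-time bound (16) remains open.

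## References

[1] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[2] B. Hu and L. Lessard, "Control interpretations for first-order optimization methods," *Amer. Control Conf.*, 2017.

[3] S. Moalemi and J. R. Forbes, "Input-output stability of gradient descent: A discrete-time passivity-based approach," *Amer. Control Conf.*, 2025. arXiv:2411.16074.

[4] S. Moalemi and J. R. Forbes, "A passivity-based analysis of first-order momentum-based methods," arXiv:2608.05492, 2026.

[5] C. Guille-Escuret, B. Goujaud, A. Ibrahim, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," *NeurIPS*, 2022.

[6] Y. Malitsky and K. Mishchenko, "Adaptive gradient descent without descent," *ICML*, 2020.

[7] J.-L. Goffin, "On convergence rates of subgradient optimization methods," *Math. Program.*, vol. 13, 1977.

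[8] V. Roulet and A. d'Aspremont, "Sharpness, restart, and acceleration," *SIAM J. Optim.*, vol. 30, 2020.

[9] J. Renegar and B. Grimmer, "A simple nearly optimal restart scheme for speeding up first-order methods," *Found. Comput. Math.*, vol. 22, 2022.

[10] Y. Carmon and O. Hinder, "Making SGD parameter-free," *COLT*, 2022.

[11] Y. Carmon and O. Hinder, "The price of adaptivity in stochastic convex optimization," *COLT*, 2024.

[12] L. Jiang, K. Tang, and Z. Zhang, "Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness," arXiv:2607.11878, 2026.

[13] C. J. Damaren, "Gain scheduled SPR controllers for nonlinear flexible systems," *J. Dyn. Syst. Meas. Control*, vol. 118, 1996.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[15] T. van Erven and W. M. Koolen, "MetaGrad: Multiple learning rates in online learning," *NeurIPS*, 2016.

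[16] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, 2007.

[17] S. Bubeck, Y. T. Lee, and M. Singh, "A geometric alternative to Nesterov's accelerated gradient descent," arXiv:1506.08187, 2015.

[18] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[19] B. Hannaford and J.-H. Ryu, "Time-domain passivity control of haptic interfaces," *IEEE Trans. Robot. Autom.*, vol. 18, 2002.

[20] F. Orabona and D. Pál, "Scale-free online learning," *Theoret. Comput. Sci.*, vol. 716, 2018.

[21] A. Cutkosky, "Artificial constraints and hints for unbounded online learning," *COLT*, 2019.
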